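\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\sw}{sw}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\ys}{\mathbf{y}}
\newcommand{\zs}{\mathbf{z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Which Classifiers Have Small Generative Counterparts?\\
Shift Width and the Size of Conformant Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A joint distribution conforms with a classifier if its class posterior equals the classifier's output on every input. When the joint is a probabilistic circuit, it gives exact expected predictions for every pattern of missing features. We ask how large such a circuit must be when both its latent structure and its feature distribution are free. For log-linear classifiers on $n$ binary features and $K$ classes, we answer in terms of the \emph{shift width} $b$, which is one plus the least treewidth attainable for all logits by subtracting a common function from them. Size $O(Kn2^b)$ always suffices. We prove that size $\exp(\Omega(b/(K\log(2Kn/b))))$ is necessary for every classifier with integer weights and boundedly many interactions per feature, provided that the circuit is deterministic, or is structured (even with complex parameters), or has probabilities that change by a bounded factor when one feature flips. On every interaction graph, a pairwise classifier with exponentially large weights obeys the same bound for all nonnegative circuits. No complexity assumption is used. In particular, two-class pairwise classifiers with four interactions per feature always have conformant circuits of linear size, while five interactions can force size $2^{\Omega(n)}$.
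\end{abstract}

\section{Introduction}

A discriminative classifier is defined only on complete inputs, whereas a tractable generative model can sum out whatever was not observed. Khosravi et al.~\cite{kh19a} proposed to get both benefits by \emph{conformant learning}: keep the trained classifier, and find a tractable joint distribution that has it as its posterior. They solved this problem for logistic regression and naive Bayes, and asked about other pairs of models. Behind their question is a more basic one. Which classifiers have a tractable generative counterpart at all?

We study this question for probabilistic circuits, which include mixture models, hidden Markov models, junction trees and sum-product networks. The classifiers are logistic regressions with interaction terms. One might expect the treewidth of the interaction graph to be the answer, as it is in related compilation problems~\cite{acms20}. It is not. The posterior depends only on differences of logits, so each class can be made responsible for a different part of the graph. In this way even some expanders have conformant circuits of linear size.

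The difficulty is to decide whether anything else helps. The feature distribution may be chosen freely, so there is no fixed function whose circuit size we could bound. One has to show that for \emph{every} positive function $P$, one of the products of $P$ with a class probability is hard. Nothing can be learned from the support, which is full, or from the decision boundary, which a small circuit can always reproduce.

We prove that dividing the interactions among the classes is essentially the only saving available. Its cost is measured by a parameter that we call shift width. For a fixed number of classes, our upper and lower bounds agree up to a logarithmic factor in the exponent, and up to a constant factor when the width is linear. The lower bound holds for each individual classifier with integer weights and boundedly many interactions per feature. It covers circuits of any architecture whose probabilities change by a bounded factor when a feature flips, even if they match the log-odds only approximately. For exact conformance, that condition can be dropped if the circuits are deterministic or structured. It can also be dropped for all nonnegative circuits, on every interaction graph, if we choose the classifier's weights and allow them to be exponentially large.

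The proof combines a duality theorem for tuples of variable trees with an entropy inequality for the ratio of two positive matrices. We close with a case study in which the change from linear to exponential size occurs between four and five interactions per feature.

\section{The Conformant Representation Task}

This section fixes the two kinds of models and shows by example what the freedom to choose a feature distribution can do.

There are $n\ge2$ binary features and $K\ge2$ classes. Logarithms are natural unless a base is shown. A classifier $\F$ is given by its \emph{logits} $q_1,\dots,q_K:\{0,1\}^n\to\mathbb R$:
\[
\F_k(\xs)=\frac{\exp q_k(\xs)}{\sum_l\exp q_l(\xs)}.
\]
We write each logit as a multilinear polynomial and call its coefficients \emph{weights}. For a polynomial $q$, the \emph{interaction graph} $G(q)$ joins two features if they occur together in a monomial of $q$. Let $G=\bigcup_kG(q_k)$.

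We call $\F$ \emph{pairwise} if every monomial has at most two variables, and \emph{$\Delta$-local} if $G$ has maximum degree at most $\Delta$, where $\Delta\ge1$. Local classifiers may have higher-order interactions. We say $\F$ has \emph{resolution} $\gamma\in(0,1]$ if every value $\partial_i\partial_j(q_k-q_l)(\xs)$ on the cube is either zero or at least $\gamma$ in absolute value. Integer weights give $\gamma=1$.

A \emph{probabilistic circuit} is a rooted acyclic graph of units. An input unit computes a nonnegative function of one feature. The \emph{scope} of a unit is the set of features below it, and the root has all features in its scope. A product unit multiplies two children with disjoint scopes. A sum unit takes a nonnegative combination of children with equal scopes. These conditions make every marginal computable in linear time.

A \emph{parse tree} is obtained by starting at the root and keeping both children of each product and one child of each sum. Its value is the product of its edge weights and input units, and the circuit computes the sum of these values. Contracting the sum units of a parse tree gives a \emph{vtree}, a full binary tree whose leaves are the features. A circuit is \emph{structured} if all its parse trees have the same vtree. It is \emph{deterministic} if on each input at most one child of each sum is nonzero. We assume neither property unless we say so.

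\begin{definition}
A \emph{circuit classifier} consists of $K$ circuits computing positive functions $P_1,\dots,P_K$. It defines the joint distribution $P(\xs,k)\propto P_k(\xs)$, and its \emph{size} is its total number of units and edges. It \emph{conforms} with $\F$ if $P(k\mid\xs)=\F_k(\xs)$ for all $k$ and $\xs$. It \emph{nearly conforms} with $\F$ if
\[
\Bigl|\log\frac{P_k(\xs)}{P_l(\xs)}-\bigl(q_k(\xs)-q_l(\xs)\bigr)\Bigr|\le1\qquad\text{for all }k,l,\xs.
\]
It has \emph{sensitivity at most $L$} if flipping one feature changes each $\log P_k$ by at most $L$.
\end{definition}

Conformance is the notion of \cite{kh19a}, who observed that the posterior of a conformant joint given a partial observation is the expected prediction of $\F$. A single circuit over the features and the class yields a circuit classifier at most $K$ times larger, by fixing the class. Bounded sensitivity follows from smoothing the inputs: if all input units are Bernoulli distributions with parameters in $[\epsilon,1-\epsilon]$, the sensitivity is at most $\log(1/\epsilon)$, whatever the rest of the circuit is.

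\begin{example}\label{ex:grid}
Place the features on a square grid. Let $K=2$ and $q_1-q_2=q_{\rm row}+q_{\rm col}$, where the two terms collect the interactions of horizontal and of vertical neighbors. The grid has treewidth $\sqrt n$. Nevertheless $P_1=\exp(q_{\rm row})$ and $P_2=\exp(-q_{\rm col})$ conform with $\F$, and each is a product of Markov chains. The total size is $O(n)$.
\end{example}

\begin{example}\label{ex:decision}
Suppose we only want to reproduce the most likely class. For a large constant $C$, each $P_k=C+q_k$ is a nonnegative combination of the constant $1$, monomials, and their negations. It therefore has a circuit of size polynomial in $n$ and the number of weights. Any obstacle to conformance must come from the probabilities and not from the decisions.
\end{example}

\section{Shift Width and Circuit Size}

Example~\ref{ex:grid} uses the fact that subtracting one function from all logits leaves the classifier unchanged. The following parameter records the best that this can achieve.

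\begin{definition}
The \emph{shift width} of $\F$ is
\[
\sw(\F)=1+\min_{g:\{0,1\}^n\to\mathbb R}\ \max_k\ \tw\bigl(G(q_k-g)\bigr),
\]
where $\tw$ denotes treewidth. Throughout the paper we write
\[
b=\sw(\F),\qquad b^*=\frac{b}{K\log_2(2Kn/b)}.
\]
\end{definition}

\begin{proposition}\label{prop:upper}
Every $\F$ has a conformant circuit classifier of size $O(Kn2^b)$ whose circuits are deterministic and structured. If $\F$ is $\Delta$-local with weights in $[-W,W]$, its sensitivity can be taken to be at most $2^{\Delta+1}W$.
\end{proposition}
\begin{proof}
Take an optimal $g$ and let $P_k=\exp(q_k-g)$. This is a Markov network with a tree decomposition whose bags have at most $b$ features. Standard junction tree compilation \cite{dar03}, which branches on each feature at the highest bag containing it, gives a deterministic structured circuit of size $O(n2^b)$.

If a coefficient of $g$ differs from the corresponding weight of every logit, replacing it by the weight of $q_1$ adds no monomial to any $q_k-g$. So we may assume that each coefficient of $g$ equals the corresponding weight of some logit. Each feature then lies in at most $2^\Delta$ monomials of $q_k-g$, with coefficients in $[-2W,2W]$.
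\end{proof}

Given $g$, one can still fit the features to data. All the joints proportional to $\exp(q_k(\xs)-g(\xs)+\theta\cdot\xs)$ conform with $\F$ and obey the same size bound, and their marginal log-likelihood is concave in $\theta$. For linear logits and $g=0$, these are the conformant naive Bayes models of \cite{kh19a}.

Our main result is a converse to Proposition~\ref{prop:upper}.\footnote{Proofs that are not given in the text are in Appendix~\ref{app}.} The symbol $c_\Delta$ denotes a positive constant that depends only on $\Delta$.

\begin{theorem}\label{thm:main}
Let $\F$ be $\Delta$-local with resolution $\gamma$, and let $L\ge1$. Every circuit classifier of sensitivity at most $L$ that nearly conforms with $\F$ has size at least
\[
\exp\bigl(c_\Delta\,(\gamma/L)^6\,b^*\bigr).
\]
\end{theorem}

Fix $K$, $\Delta$, $\gamma$, a weight bound $W$, and $L\ge\max(1,2^{\Delta+1}W)$. For every classifier with these parameters, the smallest conformant circuit classifier of sensitivity at most $L$ has size between $2^{\Omega(b/\log n)}$ and $O(n2^b)$. Hence a family of such classifiers has counterparts of this kind of quasi-polynomial size \emph{if and only if} its shift width is polylogarithmic.

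For the two standard restricted types of circuit, we need no assumption on the sensitivity or the resolution.

\begin{theorem}\label{thm:special}
Let $\F$ be $\Delta$-local. A circuit classifier that conforms with $\F$ has size at least $\exp(c_\Delta b^*)$ in each of the following cases.
\begin{itemize}
\item[(a)] Its circuits are deterministic.
\item[(b)] The weights of $\F$ are rational and each circuit is structured, with its own vtree. Here the input units and sum weights may be complex, as long as the outputs $P_k$ are positive.
\end{itemize}
\end{theorem}

Squaring a structured circuit gives a structured circuit of quadratic size. Case (b) therefore also covers the squared circuits of \cite{loc24} and their sums over a common vtree. Locality cannot be omitted from Theorem~\ref{thm:special}. The log-odds $\sum_{i<j}x_ix_j$ have shift width $\Omega(n)$, yet a deterministic structured circuit of size $O(n^2)$ handles them by counting ones.

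For worst-case weights, however, both locality and the restrictions on the nonnegative circuit disappear. We say a classifier is \emph{on} a graph $H$ if $G\subseteq H$.

\begin{theorem}\label{thm:worst}
There is an absolute constant $c>0$ with the following property. For every graph $H$ on the features and every $K$, there is an explicit pairwise classifier $\F$ on $H$, with integer weights of $O(n^2+\log K)$ bits, such that
\begin{itemize}
\item[(a)] $\F$ has the largest shift width among pairwise $K$-class classifiers on $H$, and
\item[(b)] every circuit classifier that nearly conforms with $\F$ has size at least $\exp(cb^*)$.
\end{itemize}
\end{theorem}

\section{Lower Bounds for Ratios of Circuits}

We now describe the three lemmas behind these theorems. A lower bound for one circuit usually finds a cut in its vtree that many interactions cross. Here this is not enough, because the circuit of another class may take care of those interactions. We need interactions that are cut in two vtrees at once. To find them we allow many cuts, and require the number of interactions to grow in proportion.

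A set $N$ of vtree nodes or circuit units \emph{separates} two features if the scope of some member of $N$ contains exactly one of them.

\begin{lemma}\label{lem:dual}
Let $\F$ be pairwise or $\Delta$-local. There is $c_0\in(0,1)$, absolute in the first case and depending only on $\Delta$ in the second, such that the following holds if $w:=c_0b^*\ge1$. For all vtrees $T_1,\dots,T_K$ there are classes $k<l$, node sets $N$ of $T_k$ and $N'$ of $T_l$, and a matching in $G(q_k-q_l)$ with more than $w(|N|+|N'|)$ edges, each of which is separated by both $N$ and $N'$.
\end{lemma}

We keep this value of $w$ from now on. A circuit may use different vtrees on different inputs, so we apply the lemma to its parse trees. For a set $N$ of non-sum units of circuit $k$, let $P_k^N$ be the total value of the parse trees that contain all of $N$.

\begin{definition}
A \emph{witness} is a set $\sigma=N\cup N'$ of non-sum units, with $N$ in circuit $k$ and $N'$ in circuit $l>k$, such that $G(q_k-q_l)$ has a matching of more than $w|\sigma|$ edges, each separated by both $N$ and $N'$. Its \emph{share} is
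\[
\pi_\sigma(\xs)=\frac{P_k^N(\xs)\,P_l^{N'}(\xs)}{P_k(\xs)\,P_l(\xs)}\in[0,1].
\]
\end{definition}

For a matching $M$ with oriented edges $e=(i_e,j_e)$, write $y_e=x_{i_e}$ and $z_e=x_{j_e}$. A \emph{context} is an assignment to the features outside $M$. In a fixed context, a function of $\xs$ is a matrix with rows $\ys$ and columns $\zs$. Such a matrix is \emph{additive} if it has the form $f(\ys)+f'(\zs)$.

\begin{lemma}\label{lem:witness}
Consider a circuit classifier of size $s$.
\begin{itemize}
\item[(a)] Let $\kappa\in(0,1]$. If some distribution $\mu$ on inputs satisfies $\Ex_\mu\pi_\sigma\le4\exp(-\kappa w|\sigma|)$ for all witnesses $\sigma$, then $s\ge\exp(\kappa w/2)$.
\item[(b)] For each witness there is an oriented matching in $G(q_k-q_l)$, with at least $w|\sigma|/8$ edges, such that $P_k^N$ and $P_l^{N'}$ have rank at most one in every context. The matching depends only on $k$, $l$ and the scopes in $N$ and $N'$.
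\end{itemize}
\end{lemma}

It remains to find one distribution under which all shares are small. We cannot simply draw inputs from the model, since it may put nearly all its mass on a few points. For Theorem~\ref{thm:main} we draw them from a small power of the model. This keeps the entropy high and preserves the factorization of a rank-one term.

\begin{lemma}\label{lem:core}
Let $0<\gamma\le1\le L$ and $0<\beta\le\gamma^2/(1536L^3)$. Let $A,B$ be positive matrices indexed by $\ys,\zs\in\{0,1\}^m$ whose logarithms change by at most $L$ when one bit flips. Suppose $\log(A/B)-Q$ is everywhere within $1$ of an additive matrix, where
\[
Q=\sum_{e=1}^mv_ey_ez_e,\qquad\gamma\le|v_e|\le8L.
\]
Let $0\le A'\le A$ and $0\le B'\le B$ have rank at most one. With all operations taken entrywise, put $\pi=A'B'/(AB)$ and $\mu\propto(AB)^\beta$. Then
\[
\Ex_\mu\pi\le\exp\bigl(\beta-\beta^2\gamma^2m/192\bigr).
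\]
\end{lemma}

Neither $A$ nor $B$ is prescribed in this lemma, and either of them may have rank one. The conclusion is that they cannot both have large rank-one parts in the same place.

\section{Case Study: Four Interactions versus Five}

As an illustration, take two classes, a graph $H$, and the logits $q_1=\sum_{ij\in H}\pm x_ix_j$ and $q_2=0$, with arbitrary signs.

\begin{corollary}\label{cor:five}
If $H$ has maximum degree at most four, this classifier has a conformant circuit classifier of size $O(n)$. So does every other two-class pairwise classifier on $H$.

For almost every $5$-regular graph $H$ and every choice of signs, a nearly conformant circuit classifier of sensitivity at most $L$, where $L\ge1$, has size $\exp(\Omega(n/L^6))$. A conformant one whose circuits are all deterministic or all structured has size $\exp(\Omega(n))$. With the weights of Theorem~\ref{thm:worst}, every nearly conformant circuit classifier has size $\exp(\Omega(n))$.
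\end{corollary}
\begin{proof}
A graph of maximum degree at most four is a subgraph of a $4$-regular graph. By Petersen's $2$-factor theorem, its edges split into two graphs of maximum degree at most two. Give one to each class as in Example~\ref{ex:grid}. Then $b\le3$, and Proposition~\ref{prop:upper} applies.

For the second part, there is $\alpha>0$ such that, in almost every $5$-regular graph, every set $S$ of at most $\alpha n$ vertices has at least $\frac{11}4|S|$ outgoing edges \cite[Theorem~4.16]{hlw06}. Such a set spans at most $\frac98|S|$ edges.

Take an optimal shift $g$. Each edge of $H$ lies in $G(q_1-g)$ or $G(q_2-g)$, so some subgraph of $H$ with at least $5n/4$ edges has a tree decomposition with bags of size at most $b$. Repeatedly choose a lowest bag whose subtree contains more than $\alpha n$ remaining vertices, delete the vertices of that bag, and set aside the others in the subtree. This deletes at most $b/\alpha$ vertices and leaves components of size at most $\alpha n$. Hence $5n/4\le9n/8+5b/\alpha$. It follows that $b\ge\alpha n/40$ and $b^*=\Omega(n)$. Now apply Theorems~\ref{thm:main}--\ref{thm:worst}.
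\end{proof}

Random $4$-regular and $5$-regular graphs are both expanders and have linear treewidth. Treewidth therefore does not detect this transition.

\section{Related Work}

One line of work constructs generative counterparts for particular classifiers. The correspondence between naive Bayes and logistic regression \cite{ng02} extends to certain Bayesian network classifiers \cite{roos05}. There are also counterparts for logistic circuits \cite{liang19} and decision trees \cite{correia20}. Using a different graph for each class is the idea of Bayesian multinets \cite{friedman97,tenzer20}, and partitions of a graph into parts of small treewidth are well studied \cite{devos04}. Proposition~\ref{prop:upper} combines these known ideas, and our contribution is its converse. Hardness results for expected predictions \cite{kh19a,kh19b} take the feature distribution as part of the input, so they do not limit a learner that chooses it.

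A second line proves size lower bounds for circuits. The closest result is that of Amarilli et al.~\cite{acms20}: every monotone CNF of bounded arity and degree needs decomposable circuits of size exponential in its treewidth. Decompositions into rectangles or products, on which Lemma~\ref{lem:witness}(b) builds, appear in \cite{martens14,bova16}. Recent work treats approximation \cite{leland25} and negation \cite{arenas26}; the latter also exploits that a cubic expander becomes easy when a perfect matching is removed. These bounds concern a prescribed function or support, or distributions near a prescribed one. To our knowledge, ours are the first such width bounds in which only the posterior is prescribed.

We borrow several tools. The use of minimax to trade lengths for congestion follows R\"acke \cite{racke08}. Comparing positively and negatively correlated inputs on a large rectangle is inspired by Chakrabarti and Regev \cite{cr12}. The freezing step in the proof of Theorem~\ref{thm:main} is an auxiliary-variable construction in the style of Edwards and Sokal \cite{es88}. Theorem~\ref{thm:special}(b) uses Forster's sign-rank bound \cite{forster02} as extended by Razborov and Sherstov \cite{rs10}.

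\section{Conclusion \& Future Work}

In the settings of Theorems~\ref{thm:main}--\ref{thm:worst}, and for a fixed number of classes, shift width determines the exponent of the size of a conformant circuit up to a logarithmic factor. Latent variables and a free feature distribution thus give little advantage in size over one junction tree per class, although they may still improve the fit to the features.

Three questions remain. We do not know whether the factor $K\log(2Kn/b)$ is necessary. We have not proved a bound for small weights when the circuit is at once unstructured, nondeterministic and of unbounded sensitivity. Finally, an efficient way to find a good shift would turn Proposition~\ref{prop:upper} into a general conformant learner.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:dual}}

Suppose that $T_1,\dots,T_K$ admit no such matching. We construct a shift of width less than $b$. Put $\Lambda=\log_2(2n/w)$. Since $1\le w\le n$, we have $\Lambda\ge1$.

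\paragraph{Two trees with lengths.}
Fix $k<l$ and let $H=G(q_k-q_l)$. A \emph{layout} gives each feature $i$ a subtree of $T_k$ and a subtree of $T_l$, both containing leaf $i$. We require that for each edge $ij$ of $H$, one of the four subtrees given to $i$ and $j$ contains both leaves $i$ and $j$. The \emph{load} of a tree edge is the number of subtrees containing it.

Give the edges of the two trees nonnegative lengths that sum to $1$. We claim that some layout has total subtree length at most $18w\Lambda$.

Let $J=\lceil\log_2(n/w)\rceil\le\Lambda$ and $r_h=2^{-h}$. For each scale $h=1,\dots,J$, cut the original trees into pieces as follows. Visit the nodes bottom-up. Delete the edge above a node if that edge and the current component below it have total length more than $r_h/2$. Every resulting piece has length at most $r_h$, since its top node has at most two children. The deletions are charged to disjoint sets of edges, so there are at most $2/r_h$ of them. At scale $0$ we delete nothing, and the pieces have length at most $r_0$.

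Two leaves lie in different pieces exactly when they are separated by the lower ends of the deleted edges. Call an edge of $H$ \emph{broken} at scale $h$ if its ends lie in different pieces in both trees. By assumption, a maximal matching of broken edges has at most $2w/r_h$ edges. Its endpoints form a set $C_h$ of size at most $4w/r_h$ that meets every broken edge.

Give every feature its two pieces at scale $J$. For $h=1,\dots,J$, also give every feature in $C_h$ its two pieces at scale $h-1$. In each tree the pieces of feature $i$ all contain leaf $i$, so their union is a subtree. An edge that is not broken at scale $J$ meets the requirement through the first step. Any other edge has a least scale $h\ge1$ at which it is broken. It has an end in $C_h$ and is not broken at scale $h-1$, so it meets the requirement too. The total length is at most
\[
2nr_J+\sum_{h=1}^J\frac{4w}{r_h}\cdot2r_{h-1}\le2w+16wJ\le18w\Lambda,
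\]
which proves the claim.

\paragraph{Removing the lengths.}
There are finitely many layouts. By the minimax theorem, some random layout has expected load at most $18w\Lambda$ on every tree edge. For each feature $i$ and each of the two trees, keep leaf $i$ and the edges that lie in its random subtree with probability at least $1/4$. These probabilities are nonincreasing along paths leaving leaf $i$, so the kept edges form a subtree. For each edge $ij$ of $H$, one of the four random subtrees contains the whole path from $i$ to $j$ with probability at least $1/4$. We thus obtain a layout with all loads at most $72w\Lambda$.

Do this for every pair of classes, and let $R_i^k$ be the union of the $K-1$ subtrees of $T_k$ given to $i$. A node has at most three incident edges, so it lies in at most $216(K-1)w\Lambda+1\le216Kw\Lambda$ of the $R_i^k$. Let $G_k$ consist of the edges $ij$ of $G$ for which $R_i^k$ and $R_j^k$ intersect. Then
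\begin{equation}\label{eq:cover}
G(q_k-q_l)\subseteq G_k\cup G_l\qquad\text{for all }k\ne l.
\end{equation}

\paragraph{Constructing the shift.}
In the pairwise case, put $d=1$ and $\hat R_i^k=R_i^k$. In the local case, put $d=\Delta+1$ and let $\hat R_i^k$ be the union of $R_i^k$ and the $R_j^k$ for all neighbors $j$ of $i$ in $G_k$. This is again a subtree, and two features at distance at most three in $G_k$ now have intersecting subtrees. In both cases each node lies in at most $216dKw\Lambda$ of the $\hat R_i^k$.

Say that class $k$ \emph{holds} a monomial if the subtrees $\hat R_i^k$ of its variables intersect pairwise. We claim that a monomial with different weights in $q_k$ and $q_l$ is held by $k$ or by $l$. In the pairwise case this is \eqref{eq:cover}. In the local case, suppose $k$ does not hold it. Then two of its variables $i,j$ are at distance more than three in $G_k$. By \eqref{eq:cover}, $ij\in G_l$, and each of its other variables is adjacent in $G_l$ to $i$ or to $j$. So all its variables are within distance three of each other in $G_l$, and $l$ holds it.

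Consequently, all classes that do not hold a given monomial assign it the same weight. Let this be its coefficient in $g$, and use $0$ if there is no such class. Class $k$ then holds every monomial of $q_k-g$, so the $\hat R_i^k$ define a tree decomposition of $G(q_k-g)$. Therefore $b\le216dKw\Lambda$.

Finally let $\lambda=\log_2(2Kn/b)\ge2$. Since $w=c_0b/(K\lambda)$,
\[
\Lambda=\lambda+\log_2\lambda+\log_2(1/c_0)\le\lambda\bigl(2+\log_2(1/c_0)\bigr).
\]
Thus $b\le216dc_0(2+\log_2(1/c_0))\,b$. This is false when $c_0$ is small enough in terms of $d$. \qed

\subsection{Proof of Lemma~\ref{lem:witness}}

(a) We always have $s\ge4$, so the claim is trivial if $w<1$. Otherwise fix $\xs$. Independently for each class, draw a parse tree with probability proportional to its value at $\xs$. Then $\pi_\sigma(\xs)$ is the probability that the drawn trees contain $\sigma$. By Lemma~\ref{lem:dual} they always contain some witness, so $\sum_\sigma\pi_\sigma(\xs)\ge1$.

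A witness has at least two units, and at most $s^t$ witnesses have $t$ units. Taking expectations gives
\[
1\le4\sum_{t\ge2}\bigl(s\exp(-\kappa w)\bigr)^t.
\]
The right side is at most $1/3$ if $s\exp(-\kappa w)\le1/4$. Hence $s^2\ge4s>\exp(\kappa w)$.

(b) Not being separated by $N$ is an equivalence relation on features. Call its classes the \emph{blocks} of $N$. We first show that $P_k^N$ is a product of functions of single blocks. If no parse tree contains $N$, then $P_k^N=0$. Otherwise the ancestor relation among the units of $N$ is the same in all parse trees containing them, because it is given by inclusion of scopes. Cutting such a tree just above each unit of $N$ leaves a top fragment and one fragment for each unit of $N$. The input units of a fragment read exactly one block, or there are none. Fragments taken from different parse trees can be combined freely. The sum over parse trees therefore factors over the fragments. The same holds for $P_l^{N'}$.

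Now color each block of $N$ and each block of $N'$ with an independent random bit, so that each feature gets a pair of colors. An edge of the witness's matching has ends colored $(0,0)$ and $(1,1)$ with probability $1/8$. Choose a coloring in which at least $1/8$ of the edges do so. Keep those edges, with $i_e$ the end colored $(0,0)$. No block contains both some $i_e$ and some $j_{e'}$, so both products have rank at most one in every context. This argument does not use nonnegativity. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

We use the variational inequality
\begin{equation}\label{eq:dv}
\Ex_{\nu'}f\le\KL(\nu'\|\nu)+\log\Ex_\nu\exp f.
\end{equation}
Assume $\pi$ is not identically zero, and define $D\ge0$ by $\Ex_\mu\pi^\beta=\exp(-D)$. As $\pi\le\pi^\beta$, it suffices to bound $D$ from below. Let
\[
\rho=\exp(D)\,\pi^\beta\mu\ \propto\ (A'B')^\beta.
\]
Under $\rho$, the vectors $\ys$ and $\zs$ are independent.

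Where $\pi>0$, the matrix $\log(A'/B')$ is additive. The quantities $\log(A/A')$ and $\log(B/B')$ are nonnegative and sum to $\log(1/\pi)$. So for some additive $S$,
\begin{equation}\label{eq:additive}
|Q-S|\le1+\log(1/\pi)\qquad\text{wherever }\pi>0.
\end{equation}

\paragraph{The distribution $\rho$ has high entropy.}
Let $U$ be uniform and $h=\log(AB)$. We have $\KL(\rho\|\mu)\le D$, so Jensen's inequality gives
\[
\KL(\rho\|U)\le D+\beta(\Ex_\rho h-\Ex_Uh).
\]
Each of the $2m$ bits changes $h$ by at most $2L$. The bounded differences inequality, in its exponential form, gives $\log\Ex_U\exp(\lambda(h-\Ex_Uh))\le\lambda^2L^2m$. With $\lambda=2\beta$, inequality \eqref{eq:dv} yields
\[
2\beta(\Ex_\rho h-\Ex_Uh)\le\KL(\rho\|U)+4\beta^2L^2m.
\]
Together these show $\KL(\rho\|U)\le2D+4\beta^2L^2m$.

Let $\hat y_e=\rho(y_e=1\mid\ys_{<e})$ and $\hat z_e=\rho(z_e=1\mid\zs_{<e})$. Put $\alpha_e=\hat y_e-\frac12$, $\alpha_e'=\hat z_e-\frac12$, and $V_e=\Ex_\rho[\alpha_e^2+\alpha_e'^2]$. The chain rule and Pinsker's inequality give
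\begin{equation}\label{eq:V}
\sum_eV_e\le\tfrac12\KL(\rho\|U)\le D+2\beta^2L^2m.
\end{equation}

\paragraph{Two couplings.}
For $|\eta|\le1$, define a distribution $\rho_\eta$ by drawing the pairs $(y_e,z_e)$ in order. Given the earlier pairs, the next one has density
\[
1+\eta\sgn(v_e)(y_e-\hat y_e)(z_e-\hat z_e)
\]
with respect to two independent bits with means $\hat y_e$ and $\hat z_e$. This density is nonnegative and preserves both means. Hence $\ys$ and $\zs$ each have the same law under $\rho_\eta$ as under $\rho$, and $\rho_\eta$ is supported where $\pi>0$. Bounding each conditional divergence by the $\chi^2$-divergence gives
\begin{equation}\label{eq:kl}
\KL(\rho_\eta\|\rho)\le\eta^2m/16.
\end{equation}

Writing $\Ex_\eta$ for expectation under $\rho_\eta$, we have
\[
\Ex_\eta[y_ez_e]=\tfrac14+\tfrac12\Ex_\eta[\alpha_e+\alpha_e']+\Ex_\eta[\alpha_e\alpha_e']
+\eta\sgn(v_e)\Ex_\eta\bigl[(\tfrac14-\alpha_e^2)(\tfrac14-\alpha_e'^2)\bigr].
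\]
Since the marginals are fixed, the second term does not depend on $\eta$, the third is at most $V_e/2$ in absolute value, and the last expectation is at least $1/16-V_e/4$. For $0<\eta\le1$ it follows that
\begin{equation}\label{eq:lower}
\Ex_\eta Q-\Ex_{-\eta}Q\ \ge\ \sum_e|v_e|\Bigl(\frac\eta8-\frac32V_e\Bigr)\ \ge\ \frac{\eta\gamma m}8-12L\sum_eV_e.
\end{equation}

\paragraph{Comparison.}
By definition of $\rho$, we have $\Ex_\rho\pi^{-\beta}\le\exp D$. So \eqref{eq:dv} and \eqref{eq:kl} give $\beta\Ex_{\pm\eta}\log(1/\pi)\le\eta^2m/16+D$. An additive matrix has the same mean under both couplings. Thus \eqref{eq:additive} implies
\[
\beta(\Ex_\eta Q-\Ex_{-\eta}Q)\le2\beta+\eta^2m/8+2D.
\]
Combining this with \eqref{eq:V} and \eqref{eq:lower},
\[
\Bigl(\frac{\beta\eta\gamma}8-\frac{\eta^2}8-24\beta^3L^3\Bigr)m\le2\beta+(2+12\beta L)D.
\]
Take $\eta=\beta\gamma/2$. By the bound on $\beta$, the left side is at least $\beta^2\gamma^2m/64$ and the right side is at most $2\beta+3D$. Hence $D\ge\beta^2\gamma^2m/192-\beta$. \qed

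\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Spreading out the matching.}
This step uses only locality. Fix a witness $\sigma$ with classes $k,l$, and take its matching from Lemma~\ref{lem:witness}(b). At most $2\Delta^2$ vertices of $G$ lie within distance two of a given edge. We can therefore greedily choose a submatching $M$ of
\begin{equation}\label{eq:m}
m\ge w|\sigma|/(16\Delta^2)
\end{equation}
edges that are pairwise at distance at least three in $G$. The rank-one property passes to $M$.

No monomial of any logit touches two edges of $M$. So in any context, a linear combination of logits is a sum of functions of the individual pairs $(y_e,z_e)$. In particular, $q_k-q_l$ is $\sum_ev_ey_ez_e$ plus an additive matrix, where $v_e=\partial_{i_e}\partial_{j_e}(q_k-q_l)$. Call $e$ \emph{active} in a context if $v_e\ne0$.

Each $v_e$ is a nonzero multilinear polynomial in the common neighbors of $i_e$ and $j_e$. These are fewer than $\Delta$ features, they lie outside $M$, and they form disjoint sets for different $e$. Put $p=2^{-\Delta}$. In a uniformly random context the edges are active independently, each with probability at least $p$. By the Chernoff bound,
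\begin{equation}\label{eq:active}
\Pr_{\rm uniform}[\text{fewer than }pm/2\text{ edges are active}]\le\exp(-pm/8).
\end{equation}

\paragraph{The test distribution.}
Let $\beta=p\gamma^2/(1536\Delta L^3)$ and $\mu\propto P_1^{2\beta}$. This distribution does not depend on the witness. For our witness, define
\[
u=2q_1-q_k-q_l,\qquad\tilde\mu\propto(P_kP_l)^\beta\exp(\beta u).
\]
Near conformance gives $|2\log P_1-\log(P_kP_l)-u|\le2$, so $\mu\le\exp(4\beta)\tilde\mu$. It also shows that one flip changes a difference of two logits by at most $2L+2\le4L$. Hence $|v_e|\le8L$, one flip changes $u$ by at most $8L$, and one flip changes $\log\tilde\mu$ by at most $10\beta L$.

The event in \eqref{eq:active} depends on at most $\Delta m$ features. On those features, the marginal of $\tilde\mu$ is at most $\exp(10\beta L\Delta m)\le\exp(pm/16)$ times the uniform one. So the event has probability at most $\exp(-pm/16)$ under $\tilde\mu$.

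\paragraph{Removing the factor $\exp(\beta u)$.}
In each context, write $u$ as a constant plus $\sum_eu_e(y_e,z_e)$, where each $u_e$ has minimum $0$. Then $0\le u_e\le16L$. Draw $\xs$ from $\tilde\mu$. Then \emph{freeze} each edge $e$ independently with probability
\[
1-\exp(-\beta u_e(y_e,z_e))\le16\beta L\le p/96.
\]
The exponential of the number of frozen edges has mean at most $\exp(pm/48)$. By Markov's inequality, $pm/4$ or more edges are frozen with probability at most $\exp(-pm/16)$.

Condition on the context, on the set of frozen edges, and on the values of all pairs that are frozen or inactive. For each remaining edge, the probability of not being frozen cancels its factor $\exp(\beta u_e)$ in $\tilde\mu$. The remaining pairs therefore have conditional law proportional to $(P_kP_l)^\beta$. Except with probability $2\exp(-pm/16)$, there are at least $pm/4$ of them. They are active, so $|v_e|\ge\gamma$. Lemma~\ref{lem:core} now applies to the restrictions of $P_k$, $P_l$, $P_k^N$ and $P_l^{N'}$, and gives
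\begin{align*}
\Ex_\mu\pi_\sigma&\le\exp(4\beta)\Bigl(2\exp(-pm/16)+\exp(\beta-\beta^2\gamma^2pm/768)\Bigr)\\
&\le4\exp(-\beta^2\gamma^2pm/768).
\end{align*}
By \eqref{eq:m}, Lemma~\ref{lem:witness}(a) applies with $\kappa=\beta^2\gamma^2p/(12288\Delta^2)$. This is $(\gamma/L)^6$ times a constant depending only on $\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:special}}

We use the matching $M$ and the notation from the first step of Section~\ref{app:main}.

(a) In a deterministic circuit with positive output, exactly one parse tree has nonzero value on each input. So $\pi_\sigma\in\{0,1\}$. Fix a context with $m'$ active edges, and fix the inactive pairs. The set where $\pi_\sigma=1$ is the support of the entrywise product of two matrices of rank at most one, so it is a rectangle $Y\times Z$. On this rectangle, $q_k-q_l=\log(P_k^N/P_l^{N'})$ is additive. Hence
\[
\sum_{e\text{ active}}v_e(y_e-y_e')(z_e-z_e')=0\qquad\text{for all }\ys,\ys'\in Y,\ \zs,\zs'\in Z.
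\]
This bilinear form on $\mathbb R^{m'}$ is nondegenerate. So if the rectangle is nonempty, the affine hulls of $Y$ and $Z$ have dimensions summing to at most $m'$. An affine space of dimension $r$ contains at most $2^r$ Boolean points. Thus the rectangle has density at most $2^{-m'}$.

By \eqref{eq:active}, the uniform mean of $\pi_\sigma$ is at most $\exp(-pm/8)+2^{-pm/2}\le2\exp(-pm/8)$. Now apply \eqref{eq:m} and Lemma~\ref{lem:witness}(a).

\medskip
(b) We use the following result \cite[Theorem~5.1]{rs10}. Let $R$ be a nonzero real $a\times a$ matrix in which all but at most $h$ entries have absolute value at least $\epsilon>0$. Then every real matrix that agrees in sign with the nonzero entries of $R$ has rank at least
\begin{equation}\label{eq:rs}
\frac{\epsilon a^2}{a\|R\|+\epsilon h},
\end{equation}
where $\|\cdot\|$ is the spectral norm.

Let $s$ be the size. We may assume $w\ge1$. Apply Lemma~\ref{lem:dual} to the $K$ vtrees, and let $t=|N|+|N'|$. A parse tree has exactly one non-sum unit at each vtree node. Grouping parse trees by their units at $N$ writes $P_k$ as a sum of at most $s^{|N|}$ terms of the kind in Lemma~\ref{lem:witness}(b). The same holds for $P_l$ and $N'$. All these terms use the same scopes, so one matching $M$, with $m\ge wt/(16\Delta^2)$, serves for all of them.

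Choose a context with $m'\ge pm$ active edges, and fix the inactive pairs. After rescaling the rows and columns of $P_k$, we obtain matrices $A,B$ with no zero entries such that
\[
\rank(A)\rank(B)\le s^t,\qquad A(\ys,\zs)=B(\ys,\zs)\exp\Bigl(\sum_ev_ey_ez_e\Bigr).
\]
The $v_e$ are nonzero rationals. Write $v_e=n_e/n_0$ with integers $n_e\neq0$ and $n_0>0$, and let $\tau=\exp(1/n_0)$. This number is transcendental.

For $\omega$ uniform on the unit circle, $\Ex|1+\omega^{n_e}|\le\sqrt2$. Almost every $\omega$ is transcendental. So we can fix a transcendental $\omega$ on the circle for which the average over $e$ of $(2+|1+\omega^{n_e}|)/4$ is at most $7/8$. Define
\[
\Phi=\bigotimes_e\begin{pmatrix}1&1\\1&\omega^{n_e}\end{pmatrix},\qquad\delta=\|\Phi\|/2^{m'}.
\]
The factor for $e$ has squared norm $2+|1+\omega^{n_e}|$. The inequality of arithmetic and geometric means gives $\delta^2\le(7/8)^{m'}$.

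Let $\varphi$ be a field automorphism of $\mathbb C$ with $\varphi(\tau)=\omega$. Applied entrywise, it preserves ranks and nonzero entries. Writing $\circ$ for the entrywise product, we have $\varphi(A)=\varphi(B)\circ\Phi$. The matrix
\[
\Psi=\varphi(A)\circ\overline{\varphi(B)}=|\varphi(B)|^2\circ\Phi
\]
has rank at most $s^t$, and its entries are positive multiples of those of $\Phi$.

Put $\epsilon=\sqrt\delta<1$. For $\zeta$ uniform on the unit circle, a given entry of $R=\operatorname{Re}(\zeta\Phi)$ has absolute value below $\epsilon$ with probability $\frac2\pi\arcsin\epsilon\le\epsilon$. Fix $\zeta$ for which at most an $\epsilon$ fraction of the entries do. We have $\|R\|\le\|\Phi\|$. The matrix $\operatorname{Re}(\zeta\Psi)$ has the signs of $R$ and rank at most $2s^t$. By \eqref{eq:rs},
\[
2s^t\ge\frac{\epsilon}{\delta+\epsilon^2}=\frac1{2\sqrt\delta}.
\]
Therefore $s^{2t}\ge4s^t\ge(8/7)^{pm/4}$, and $s\ge(8/7)^{pw/(128\Delta^2)}$. \qed

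\subsection{Proof of Theorem~\ref{thm:worst}}

Number the edges of $H$ by distinct integers $r(ij)\in\{1,\dots,\binom n2\}$, and let
\[
q_k(\xs)=5nk\sum_{ij\in H}2^{r(ij)}x_ix_j.
\]

(a) Take an optimal shift $g$ for $\F$. The $K$ weights of each edge of $H$ are distinct, so the edge is absent from $G(q_k-g)$ for at most one class $k$. Let $q_1',\dots,q_K'$ be any pairwise logits on $H$. Define a pairwise $g'$ by giving each edge its weight in $q_k'$ for that class $k$, or $0$ if there is none. Then $G(q_k'-g')\subseteq G(q_k-g)$ for all $k$.

(b) Fix a witness, its matching of $m\ge w|\sigma|/8$ edges from Lemma~\ref{lem:witness}(b), and a context. Let $E$ be the set of $(\ys,\zs)$ with $\pi_\sigma\ge\exp(-m)$, and let $q=q_k-q_l$. By the argument for \eqref{eq:additive}, on $E$ the matrix $q$ is within $1+m\le n$ of an additive matrix. So if all four points of $\{\ys,\ys'\}\times\{\zs,\zs'\}$ lie in $E$, then
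\[
|q(\ys,\zs)-q(\ys',\zs)-q(\ys,\zs')+q(\ys',\zs')|\le4n.
\]
This alternating sum is $5n(k-l)$ times a combination of distinct powers of two with coefficients in $\{-1,0,1\}$. Such a combination is a nonzero integer unless all its coefficients vanish. So they all vanish, and in particular $(y_e-y_e')(z_e-z_e')=0$ for every matching edge $e$.

For independent uniform $\ys,\ys',\zs,\zs'$, this last event has probability $(3/4)^m$. By two applications of the Cauchy--Schwarz inequality, all four points lie in $E$ with probability at least the fourth power of the density of $E$. Hence that density is at most $(3/4)^{m/4}$. The uniform mean of $\pi_\sigma$ is thus at most
\[
\exp(-m)+(3/4)^{m/4}\le2\exp(-m/14).
\]
Lemma~\ref{lem:witness}(a) applies with $\kappa=1/112$. The constant $c_0$ is absolute because $\F$ is pairwise. \qed

\end{document}
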